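\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\slin}{\sigma_{\rm lin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp tail bounds for persuasion by filtering\\ with stable linear dynamics}
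\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A\"id, Bonesini, Callegaro and Campi let a Sender steer a linear-quadratic Receiver through a linear Gaussian measurement device. We determine how much heavier she can make the tails of the controlled state with an arbitrary device that reads past shocks but not the Receiver's actions. The uncontrolled dynamics are assumed stable. Every linear combination of the centred state is dominated in convex order by a Gaussian variable, whose standard deviation is the support function of a convex body that we describe. A single device with binary messages attains the corresponding long-run logarithmic tail rate in every direction, so the bound cannot be lowered. For isotropic mean reversion we compute the constant in closed form. In the smart-meter model, with uncontrolled and controlled reversion speeds $\kappa<\beta$, no such device raises the variance above $\frac1{2\kappa}$, yet the smallest dominating Gaussian has variance $\frac2\kappa-\frac4{\kappa+\beta}+\frac1{2\beta}$. For the total load of $d$ independent consumers with a common $\kappa$, the ratio between the largest tail scales of general and of linear devices has supremum exactly $1+\sqrt d$.
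\end{abstract}

\section{Introduction}

Power systems are sized for their worst hours. A regulator who approves a smart meter therefore needs to know its effect on rare peaks of demand, and a supplier who earns scarcity rents has a reason to make these peaks more frequent. Suppose that the supplier must publish the rule by which the meter works, and that consumers are Bayesian and forget nothing. How much can she still achieve?

This is a question of Bayesian persuasion in the sense of \citet{KG}. \citet{ABCC} formulate a continuous-time version in which the Receiver (he) controls a hidden linear state under an ergodic quadratic criterion. The Sender (she) chooses once the gain $b$ of a device $\D M_t=bX_t\D t+\D W'_t$, where $W'$ is an independent Brownian noise. We call such devices \emph{linear}. They make the state Gaussian, and in the smart-meter model none of them produces heavier tails than silence does. The authors allow the Sender's cost to be non-quadratic, which raises the question of what she loses by using linear devices only.

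\medskip

In this paper, we answer this question exactly on the logarithmic scale of tail probabilities. We allow any device, possibly nonlinear, randomised and with memory, that reads the past shocks but not the Receiver's actions. We assume that the uncontrolled dynamics are stable, and the Receiver plays his optimal certainty-equivalent feedback. The effect we measure exists only because he controls the state: when he is confident that it is low, he pushes it up, and on rare occasions it was already high.

First, we prove a bound for all devices. There is a convex body $K$, with support function $\sigma_*$, such that
\[
\theta^\top(X_T-\EE X_T)\cx \mathcal N\big(0,\sigma_*(\theta)^2\big)
\]
for every device, date $T$ and direction $\theta$ (Theorem~\ref{thm:main}). The body $K$ is defined by budget constraints on the successive beliefs that the Receiver may hold during one rare event.

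Second, we construct a single device with binary messages whose long-run tails decay at the logarithmic rate of this Gaussian, in all directions. Thus $\sigma_*(\theta)$ is the best possible constant for every model in our class and every $\theta$. When mean reversion is isotropic, we express it through the arc length of a curve determined by the Receiver's feedback (Theorem~\ref{thm:arc}).

Finally, we give two applications. For one consumer with a smart meter, linear devices already exhaust the possible long-run variances, up to the full-information endpoint, and full information minimises every convex cost. But a general device can multiply the tail scale by
\[
\sqrt{4-\frac{8\kappa}{\kappa+\beta}+\frac\kappa\beta}\ \in(1,2)
\]
relative to silence, and by no more. The gain is not confined to extreme events: for every smooth non-quadratic cost with polynomially growing derivatives, each linear device with $0<b<\infty$ is strictly beaten by a device with the same long-run variance. For $d$ independent consumers with a common reversion speed, the supremum of the tail factor over their effort costs is $1+\sqrt d$. With coupled costs the factor is unbounded already for $d=2$.

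\paragraph{Literature review.}
For Gaussian states and quadratic costs, linear signals are optimal in the static problem \citep{Tamura} and in finite-horizon signalling of a Gauss--Markov process \citep{SAB}. The reduction of a controlled problem to the control-free state is classical, and is used for persuasion by \citet{SB}. These works rest on second moments, which do not determine tails. \citet{MS} study static persuasion with non-quadratic payoffs, including the concealment of extreme states. \citet{GZ} treat filtrations as controls and derive an HJB equation on a space of laws of random measures, under a hypothesis that forbids the later use of information left aside. We impose no such hypothesis and do not use dynamic programming. We know of no earlier sharp tail bound for a controlled state over general information policies.

We borrow four ideas. Lemma~\ref{lem:bobkov} is a conditional form of the reverse Bobkov inequality of \citet{BL}, proved by adding a Gaussian coordinate in the manner of \citet{BM}. Our extremal device is an alarm whose silence is informative, as in \citet{Ely}. Pooling a rare value with a frequent one of opposite sign is what makes the norm of $\Id-\EE[\,\cdot\,|\mathcal H]$ on $L^q$ approach $2$ for large $q$ \citep{Franchetti,SS}, and the reversed meter of Section~\ref{ssec:res1} is a dynamic version of this pooling. Lastly, geometrically spaced rates are known to produce long gradient-flow curves \citep{GBR}.

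\paragraph{Paper's roadmap.}
Section~\ref{sec:apps} describes the two applications. Section~\ref{sec:theory} sets up the general problem and proves the bound and its sharpness. Section~\ref{sec:res} solves the applications and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $N$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For integrable real variables, $U\cx V$ means that $\EE g(U)\le\EE g(V)$ for all convex $g$. When the means agree, it suffices to check this for $g(y)=(y-a)_+$, $a\in\RR$. The Gaussian isoperimetric profile is
\begin{equation}\label{eq:I}
\Ii(p):=\varphi(\Phi^{-1}(p))=\inf_{a\in\mathbb Q}\big\{\EE(N-a)_++ap\big\},\qquad p\in[0,1].
\end{equation}
A matrix is stable if all its eigenvalues have negative real parts.

\section{Applications}\label{sec:apps}

\subsection{Peak load under a smart meter}\label{ssec:app1}

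In \citet[Sections 2.1 and 4.1]{ABCC}, a consumer's load follows
\[
\D X_t=-\kappa(X_t-\ell)\D t+v_t\D t+\D W_t .
\]
He minimises the long-run average of $u_0(X_t-\ell)^2+(p_0+p_1X_t)X_t+v_t^2/(2\gamma)$, all parameters being positive. Put $\beta:=\sqrt{\kappa^2+2\gamma(p_1+u_0)}$, $\underline\sigma^2:=1/(2\beta)$ and $\bar\sigma^2:=1/(2\kappa)$. They show that a linear meter with gain $b$ gives a Gaussian stationary load with variance
\begin{equation}\label{eq:source}
\sigma_\infty^2(b)=(1-\rho^2)\bar\sigma^2+\rho^2\underline\sigma^2,\qquad \rho=\sqrt{1+\kappa^2/b^2}-\kappa/b,
\end{equation}
where $\rho=0$ if $b=0$. We ask which variances, and which frequencies of high load, other meters can produce. The answers are in Section~\ref{ssec:res1}.

\subsection{A public signal for several consumers}\label{ssec:app2}

Now take $d$ copies of this problem, with independent shocks, that differ only in the effort parameters $\gamma_1,\dots,\gamma_d$. All consumers see the same messages, which may depend on all the shocks. Since their costs are separate, they act as a single Receiver with a $d$-dimensional state. The Sender cares about the total load. Without information its standard deviation is $\sqrt d\,\bar\sigma$. We ask how much of this diversification a device can undo in the tails. The answer is in Section~\ref{ssec:res2}.

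\section{Linear-quadratic ergodic persuasion with general devices}\label{sec:theory}

The $\RR^d$-valued state and the Receiver's criterion are
\[
\D X_t=(AX_t+Bv_t+c)\D t+\D W_t,\quad X_0=x_0,\qquad
J^{\rm R}(v)=\limsup_{T\to\infty}\frac1T\EE\int_0^Tf(X_t,v_t)\D t,
\]
where $f(x,v)=x^\top F_2x+F_1^\top x+v^\top C_2v+C_1^\top v$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The matrix $A$ is stable, $F_2$ is symmetric positive semi-definite and $C_2$ is symmetric positive definite.
\end{assumption}

Stability of $A$ implies stabilisability and detectability. Hence, by standard theory \citep{LR}, the equation $A^\top G_2+G_2A-G_2BC_2^{-1}B^\top G_2+F_2=0$ has a unique positive semi-definite solution, and with
\[
L:=BC_2^{-1}B^\top G_2,\qquad \Theta:=A-L,
\]
the matrix $\Theta$ is stable.

\begin{definition}
A \emph{device} is a probability space with two filtrations $\mathbb F\subset\mathbb G$ satisfying the usual conditions, on which $W$ is a standard $d$-dimensional $\mathbb G$-Brownian motion. A control $v$ is \emph{admissible} if it is $\mathbb F$-progressive, $\EE\int_0^T|v_t|^2\D t<\infty$ for all $T$, and $\EE|X_T|^2=o(T)$.
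\end{definition}

The filtration $\mathbb G$ contains the shocks and the Sender's randomisation, and $\mathbb F$ is what the Receiver is told. Thus a device cannot foresee shocks and does not depend on $v$. Set
\[
Z_t:=\int_0^te^{A(t-u)}\D W_u,\qquad \widehat Z_t:=\EE[Z_t|\Ff_t],\qquad \widehat X_t:=\EE[X_t|\Ff_t].
\]
The process $e^{-At}\widehat Z_t$ is a square-integrable $\mathbb F$-martingale starting from $0$, and we take its c\`adl\`ag version. Linear devices are included: once he subtracts the known effect of his control, the Receiver sees $\int_0^tbZ_s\D s+W'_t$. We write $\slin(\theta)$ for the supremum, over all matrices $b$, of the stationary standard deviation of $\theta^\top X$.

\subsection{The Receiver's problem}

Let $G_1$ solve $\Theta^\top G_1=G_2BC_2^{-1}C_1-2G_2c-F_1$, and put
\[
v^*(x):=-\tfrac12C_2^{-1}\big(B^\top(2G_2x+G_1)+C_1\big).
\]
This is the feedback found by \citet{ABCC}. The usual completion of squares shows that it remains optimal.

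\begin{lemma}\label{lem:receiver}
For every device, the feedback $v_t=v^*(\widehat X_t)$ defines an optimal admissible control. Under it, $\EE X_t$ converges and does not depend on the device, and
\begin{equation}\label{eq:Y}
Y_t:=X_t-\EE X_t=Z_t-\int_0^te^{\Theta(t-s)}L\widehat Z_s\D s .
\end{equation}
Moreover, $\EE|Y_t|^2$ is bounded uniformly over dates and devices.
\end{lemma}

\begin{proof}
For any admissible $v$, the process $U:=X-Z$ solves $U'=AU+Bv+c$, so it is $\mathbb F$-adapted and $X-\widehat X=Z-\widehat Z$. With $V(x):=x^\top G_2x+G_1^\top x$ and $|w|_{C_2}^2:=w^\top C_2w$, the equations for $G_1$ and $G_2$ give a constant $\zeta$ such that
\[
\nabla V(x)^\top(Ax+Bv+c)+\operatorname{Tr}G_2+f(x,v)=\zeta+|v-v^*(x)|_{C_2}^2 .
\]
It\^o's formula, admissibility and conditioning on $\Ff_t$ yield
\begin{equation}\label{eq:JR}
J^{\rm R}(v)=\zeta+\limsup_{T\to\infty}\frac1T\int_0^T\EE\Big[|v_t-v^*(\widehat X_t)|_{C_2}^2+|C_2^{-1}B^\top G_2(Z_t-\widehat Z_t)|_{C_2}^2\Big]\D t .
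\end{equation}
The second term does not depend on $v$, and the feedback cancels the first. Under the feedback, $U'=\Theta U-L\widehat Z+Bv^*(0)+c$. Solving this equation gives \eqref{eq:Y} and the claim on the mean. The moment bound, and with it admissibility, follows because $A$ and $\Theta$ are stable.
\end{proof}

From now on the Receiver plays this feedback. The long-run frequency of a Borel set $\mathcal O\subset\RR^d$ is
\[
\pi(\mathcal O):=\liminf_{T\to\infty}\frac1T\int_0^T\PP(Y_t\in\mathcal O)\D t .
\]

\subsection{The long-run distribution}

We describe a rare event by the shocks that the Receiver believes have occurred at successive dates, and by the shocks that really occur.

\begin{definition}\label{def:K}
A \emph{scenario} consists of dates $0=t_0<\dots<t_n=T$, functions $h_i\in L^2([0,t_i];\RR^d)$ for $1\le i\le n$, and numbers $0=\mu_0\le\dots\le\mu_n\le1$, such that
\begin{equation}\label{eq:budget}
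\int_{t_j}^{t_i}|h_i(u)|^2\D u\le\mu_i-\mu_j,\qquad 0\le j<i\le n .
\end{equation}
Its \emph{outcome} is $x:=z_n-\sum_{i=1}^{n-1}D_iz_i$, where
\[
z_i:=\int_0^{t_i}e^{A(t_i-u)}h_i(u)\D u,\qquad D_i:=\int_{t_i}^{t_{i+1}}e^{\Theta(T-s)}Le^{A(s-t_i)}\D s .
\]
We denote by $K$ the closure of the set of all outcomes.
\end{definition}

For $i<n$, the function $h_i$ is the path of shocks that the Receiver believes in at date $t_i$, and $\mu_i$ measures how unlikely his messages have been so far. The function $h_n$ is the truth. Condition \eqref{eq:budget} says that a path which is to be believed at $t_i$ must not already be more plausible than $h_j$ at $t_j$.

\begin{lemma}
The set $K$ is compact, convex and symmetric, and contains a neighbourhood of $0$.
\end{lemma}

\begin{proof}
Symmetry is clear. Since $\|h_i\|_{L^2}\le1$ and $A,\Theta$ are stable, both $|z_i|$ and $\sum_i\|D_i\|$ are uniformly bounded. The scenarios with $n=1$ and $T=1$ already give a non-degenerate ellipsoid.

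Two operations preserve \eqref{eq:budget} and the outcome. One delays $t_1,\dots,t_n$ and all the $h_i$ by the same amount, padding the $h_i$ with zero. The other inserts a date in $(t_j,t_{j+1})$, with the number $\mu_j$ and the function $h_j$ extended by zero (where $h_0:=0$). Hence any two scenarios can be given the same dates. For fixed dates, the constraints are convex in $(h,\mu)$ and the outcome is linear.
\end{proof}

Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\sigma_*(\theta):=\max_{x\in K}\theta^\top x$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For every device, date $T$ and event $E$,
\begin{equation}\label{eq:zonoid}
\EE[Y_T\one_E]\in\Ii(\PP(E))\,K .
\end{equation}
Consequently, for all $\theta\ne0$ and $r\ge0$,
\[
\theta^\top Y_T\cx\sigma_*(\theta)N,\qquad \PP(\theta^\top Y_T>r)\le e^{-r^2/(2\sigma_*(\theta)^2)} .
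\]
\item[(ii)] There is a device, sending binary messages at deterministic dates, such that for every non-empty open set $\mathcal O\subset\RR^d$,
\begin{equation}\label{eq:ldp}
\liminf_{r\to\infty}\frac1{r^2}\log\pi(r\mathcal O)\ge-\frac12\inf_{y\in\mathcal O}\|y\|_K^2 .
\end{equation}
For this device and every $\theta\neq0$,
\begin{equation}\label{eq:rate}
\lim_{r\to\infty}\frac1{r^2}\log\pi\big(\{y:\theta^\top y>r\}\big)=-\frac1{2\sigma_*(\theta)^2}.
\end{equation}
In particular, no smaller number can replace $\sigma_*(\theta)$ in (i).
\end{itemize}
\end{theorem}

\subsubsection{A bound for all devices}

\begin{lemma}\label{lem:bobkov}
Let $q$ be a $[0,1]$-valued random variable, $\mathcal H$ a $\sigma$-field and $N$ a standard normal variable independent of $\mathcal H$. Then
\[
\big(\EE[qN]\big)^2+\big(\EE\,\Ii(q)\big)^2\le\big(\EE\,\Ii(\EE[q|\mathcal H])\big)^2 .
\]
\end{lemma}

\begin{proof}
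Enlarge the space by a standard normal variable $N'$ independent of everything else, and let $E':=\{N'>-\Phi^{-1}(q)\}$. Then
\[
\PP(E'|\mathcal H)=\EE[q|\mathcal H],\qquad \EE[N\one_{E'}]=\EE[qN],\qquad \EE[N'\one_{E'}]=\EE\,\Ii(q).
\]
For a unit vector $(w,w')$, the variable $N'':=wN+w'N'$ is standard normal and independent of $\mathcal H$. Condition the inequality $N''\one_{E'}\le(N''-a)_++a\one_{E'}$ on $\mathcal H$ and use \eqref{eq:I}. This gives $\EE[N''\one_{E'}|\mathcal H]\le\Ii(\EE[q|\mathcal H])$. Take expectations and maximise over $(w,w')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $p:=\PP(E)$. Since $Y_T$ is centred and $Y_0=0$, we may assume that $0<p<1$ and $T>0$. Fix dates $0=t_0<\dots<t_n=T$. Let $\mathcal H_0$ be trivial, $\mathcal H_i:=\Ff_{t_i}$ for $0<i<n$, and let $\mathcal H_n$ contain all events. Put
\[
p_i:=\PP(E|\mathcal H_i),\qquad \mu_i:=1-\frac{(\EE\,\Ii(p_i))^2}{\Ii(p)^2},
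\]
so that $\mu_0=0$ and $\mu_n=1$. By the Riesz theorem there is $h_i\in L^2([0,t_i];\RR^d)$ such that
\[
\EE\Big[p_i\int_0^{t_i}\phi(u)^\top\D W_u\Big]=\Ii(p)\int_0^{t_i}\phi(u)^\top h_i(u)\D u
\]
for all deterministic $\phi\in L^2$.

Let $j<i$, and let $\phi$ have unit norm and vanish outside $[t_j,t_i]$. Then $\int\phi^\top\D W$ is standard normal and independent of $\mathcal H_j\subset\mathcal G_{t_j}$. Moreover $\EE[p_i|\mathcal H_j]=p_j$. Lemma~\ref{lem:bobkov} gives $(\int\phi^\top h_i)^2\le\mu_i-\mu_j$. Taking the supremum over $\phi$ proves \eqref{eq:budget}, so we have built a scenario.

For $0<i<n$ we have $\EE[\widehat Z_{t_i}\one_E]=\EE[p_iZ_{t_i}]=\Ii(p)z_i$, and likewise $\EE[Z_T\one_E]=\Ii(p)z_n$. Therefore
\[
\EE\Big[\Big(Z_T-\sum_{i=1}^{n-1}D_i\widehat Z_{t_i}\Big)\one_E\Big]\in\Ii(p)K .
\]
The sum is the integral in \eqref{eq:Y}, with $\widehat Z_s$ replaced by $e^{A(s-t_i)}\widehat Z_{t_i}$ on $[t_i,t_{i+1})$. As the mesh tends to zero it converges to that integral in $L^1$, because $\widehat Z$ is c\`adl\`ag and $\sup_{s\le T}|\widehat Z_s|$ is integrable by Doob's inequality. Since $K$ is closed, \eqref{eq:zonoid} follows.

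Now take $E=\{\theta^\top Y_T>a\}$. By \eqref{eq:zonoid} and \eqref{eq:I},
\[
\EE(\theta^\top Y_T-a)_+\le\sigma_*(\theta)\Ii(\PP(E))-a\PP(E)\le\EE(\sigma_*(\theta)N-a)_+ .
\]
This is the convex order. Applying it to exponentials gives the tail bound by Chernoff's inequality.
\end{proof}

\subsubsection{A device that attains the bound}

The device shows a green light as long as the shocks follow a secretly chosen path. The candidate paths are weighted so that, while the light stays green, the Receiver believes in each of them in turn.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: strict scenarios.} Call a scenario \emph{strict} if the $h_i$ are step functions, $\mu_n<1$, and all the inequalities \eqref{eq:budget} are strict. The outcomes of strict scenarios are dense in $K$. Indeed, mix any scenario, with a small weight, with the one given by $h_i=0$ and $\mu_i=i/(n+1)$. Then approximate each $h_i$ in $L^2$.

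\smallskip
\emph{Step 2: one cycle.} Fix a strict scenario with horizon $T$ and outcome $x$, and let $R$ be large. In this step, the constants in $O(\cdot)$ are deterministic and depend only on the model and the scenario. For $t\le t_i$, define the event
\[
\Tt_i(t):=\Big\{\sup_{s\le t}\Big|W_s-R\int_0^sh_i(u)\D u\Big|\le1\Big\}.
\]
By the Cameron--Martin formula,
\[
\PP(\Tt_i(t))=e^{-\frac{R^2}2\int_0^t|h_i|^2}\,\EE\Big[e^{-R\int_0^th_i^\top\D W}\one_{\{\sup_{s\le t}|W_s|\le1\}}\Big]
=\exp\Big(-\frac{R^2}2\int_0^t|h_i|^2+O(R)\Big),
\]
since the integral of a step function is bounded on the event in the indicator. Integration by parts shows that
\begin{equation}\label{eq:tube}
Z_s=R\int_0^se^{A(s-u)}h_i(u)\D u+O(1)\quad\text{on }\Tt_i(t),\text{ for all }s\le t .
\end{equation}

The Sender draws a hidden label $J\in\{0,\dots,n\}$, independent of $W$, with
\[
\PP(J=i)=\exp\Big(-\frac{R^2}2\Big[\mu_i-\int_0^{t_i}|h_i|^2\Big]\Big),\qquad 1\le i\le n.
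\]
The brackets are positive, so these numbers sum to less than one for large $R$. Let $\mathbb G$ be generated by $J$ and $W$, and put
\[
\Gamma_j:=\bigcup_{i=j}^n\big(\{J=i\}\cap\Tt_i(t_j)\big),\qquad 1\le j\le n .
\]
Then $\Gamma_j\in\mathcal G_{t_j}$ and $\Gamma_1\supset\dots\supset\Gamma_n$. At each date $t_j$ with $0<j<n$, the device announces whether $\Gamma_j$ holds. It sends nothing else. For $i\ge j$,
\begin{equation}\label{eq:weights}
\PP\big(\{J=i\}\cap\Tt_i(t_j)\big)=\exp\Big(-\frac{R^2}2\Big[\mu_i-\int_{t_j}^{t_i}|h_i|^2\Big]+O(R)\Big).
\end{equation}
The bracket equals $\mu_j$ when $i=j$, and by strictness it exceeds $\mu_j$ when $i>j$. Hence $\PP(J\ne j\,|\,\Gamma_j)$ is exponentially small in $R^2$.

For $0<j<n$, the event $\Gamma_j$ is an atom of $\Ff_{t_j}$, and $Z_{t_j}=O(R)$ on it. So \eqref{eq:tube} gives
\[
\widehat Z_{t_j}=\EE[Z_{t_j}|\Gamma_j]=Rz_j+O(1)\quad\text{on }\Gamma_j .
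\]
Between announcements, $\widehat Z_s=e^{A(s-t_j)}\widehat Z_{t_j}$ for $s\in[t_j,t_{j+1})$. On $\Gamma_n$ all these estimates hold together, and so does \eqref{eq:tube} with $i=n$ and $t=T$. By \eqref{eq:Y}, there is a continuous deterministic function $x(\cdot)$, independent of $R$ and with $x(T)=x$, such that for large $R$
\begin{equation}\label{eq:cycle}
\sup_{t\le T}|Y_t-Rx(t)|=O(1)\ \text{ on }\Gamma_n,\qquad \PP(\Gamma_n)\ge e^{-R^2/2}.
\end{equation}
The last inequality follows from \eqref{eq:weights} and $\mu_n<1$.

\smallskip
\emph{Step 3: a single device.} Choose strict scenarios indexed by $\alpha\in\mathbb N$, with horizons $T_\alpha$ and outcomes $x_\alpha$ dense in $K$. Let Step 2 apply to scenario $\alpha$ for $R\ge R_\alpha\ge1$. On the pairs $(\alpha,R)$, with $R\ge R_\alpha$ an integer, choose a probability of the form $w_\alpha R^{-2}$, with all $w_\alpha>0$ and with finite mean horizon $\overline T$. By the law of large numbers, there is a deterministic sequence of pairs in which each pair has limiting frequency $w_\alpha R^{-2}$ and the average horizon tends to $\overline T$. Run the corresponding cycles one after another, each with its own Brownian increments and a fresh independent label.

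Let $t$ lie in a cycle that starts at $\tau$, and mark the processes of Step 2 for this cycle with $\circ$. Then $Z_t=e^{A(t-\tau)}Z_\tau+Z^\circ_{t-\tau}$. The shocks and messages of this cycle are independent of those of earlier cycles, so $\widehat Z_t=e^{A(t-\tau)}\widehat Z_\tau+\widehat Z^\circ_{t-\tau}$. Hence $Y_t=Y^\circ_{t-\tau}+Y'_t$, where $Y'_t$ depends only on earlier cycles. The two terms are independent and centred, so $\EE|Y'_t|^2\le\EE|Y_t|^2$. By Lemma~\ref{lem:receiver}, there is a constant $C$ with $\PP(|Y'_t|\le C)\ge1/2$ for all $t$.

Fix $\alpha$ and $\varepsilon>0$. By \eqref{eq:cycle}, there is $\delta>0$ such that, for all large $R$,
\[
\PP(|Y_t-Rx_\alpha|\le\varepsilon R)\ge\tfrac12e^{-R^2/2}
\]
during the last $\delta$ units of time of every cycle of type $(\alpha,R)$. Therefore
\begin{equation}\label{eq:ball}
\pi\big(\{y:|y-Rx_\alpha|\le\varepsilon R\}\big)\ge\frac{\delta w_\alpha}{2\overline TR^2}\,e^{-R^2/2}.
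\end{equation}

Let $y\in\mathcal O\setminus\{0\}$ and $a:=\|y\|_K$. Choose $\alpha$ and $\varepsilon$ so that $\mathcal O$ contains the ball with centre $ax_\alpha$ and radius $2a\varepsilon$. For $R=\lceil ar\rceil$ and large $r$, the ball in \eqref{eq:ball} lies in $r\mathcal O$. So the left side of \eqref{eq:ldp} is at least $-a^2/2$, which proves \eqref{eq:ldp}. Finally, $\inf\{\|y\|_K:\theta^\top y>1\}=1/\sigma_*(\theta)$, so \eqref{eq:ldp} and part (i) give \eqref{eq:rate}.
\end{proof}

\subsubsection{Computing the constant}

\begin{theorem}\label{thm:arc}
Suppose that $A=-\kappa\Id$ with $\kappa>0$, and let $\theta\ne0$. Let $\Lambda_\theta(u)$ be the length of the curve $\eta(s):=e^{-sL^\top}\theta$ over $[0,u]$. Then
\begin{equation}\label{eq:arc}
\sigma_*(\theta)^2=\int_0^\infty e^{-2\kappa u}\big(|\theta|+\Lambda_\theta(u)\big)^2\D u .
\end{equation}
\end{theorem}

\begin{proof}
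Fix the dates. Here $D_i=e^{-\kappa(T-t_i)}\big(e^{-(T-t_{i+1})L}-e^{-(T-t_i)L}\big)$, so every outcome satisfies
\[
\theta^\top x=\sum_{i=1}^na_i^\top\int_0^{t_i}e^{-\kappa(T-u)}h_i(u)\D u,
\]
where $a_n:=\theta$ and $a_i:=\eta(T-t_i)-\eta(T-t_{i+1})$ for $i<n$. For $1\le j\le i\le n$, set
\[
S_j:=\sum_{k\ge j}|a_k|,\qquad \omega_j:=\int_{t_{j-1}}^{t_j}e^{-2\kappa(T-u)}\D u,\qquad e_{ij}:=\int_{t_{j-1}}^{t_j}|h_i|^2,\qquad \Sigma^2:=\sum_j\omega_jS_j^2 .
\]
We claim that the maximum of $\theta^\top x$ over scenarios with these dates is $\Sigma$. Two applications of the Cauchy--Schwarz inequality give
\[
\theta^\top x\le\sum_i\sum_{j\le i}|a_i|\sqrt{\omega_je_{ij}}\le\Sigma\,\Big(\sum_i|a_i|\sum_{j\le i}\frac{e_{ij}}{S_j}\Big)^{1/2}.
\]
The sequence $1/S_j$ is non-decreasing. With the convention $1/S_0:=0$, summation by parts and \eqref{eq:budget} yield
\[
\sum_{j\le i}\frac{e_{ij}}{S_j}=\sum_{k\le i}\Big(\frac1{S_k}-\frac1{S_{k-1}}\Big)\sum_{j=k}^ie_{ij}
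\le\sum_{k\le i}\Big(\frac1{S_k}-\frac1{S_{k-1}}\Big)(\mu_i-\mu_{k-1})=\sum_{j\le i}\frac{\mu_j-\mu_{j-1}}{S_j}.
\]
Multiplying the right side by $|a_i|$ and summing over $i$ gives $\mu_n\le1$. Hence $\theta^\top x\le\Sigma$. Equality holds for the scenario
\[
\mu_j-\mu_{j-1}=\frac{\omega_jS_j^2}{\Sigma^2},\qquad h_i(u)=\frac{S_j}{\Sigma}\,e^{-\kappa(T-u)}\frac{a_i}{|a_i|}\quad\text{for }u\in(t_{j-1},t_j],\ j\le i,
\]
with $h_i=0$ if $a_i=0$. This proves the claim.

The number $S_j-|\theta|$ is the length of a polygon inscribed in $\eta$ over $[0,T-t_j]$. Thus $\Sigma^2\le\int_0^Te^{-2\kappa u}(|\theta|+\Lambda_\theta(u))^2\D u$. Since $\eta$ is $C^1$, equality is approached as the mesh tends to zero. Let $T\to\infty$.
\end{proof}

\subsection{The Sender's problem}

Theorem~\ref{thm:main} gives the asymptotic value of a Sender who benefits from extreme states and pays nothing for the device.

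\begin{corollary}
For $\theta\neq0$, with suprema taken over all devices,
\begin{gather*}
\lim_{r\to\infty}\frac1{r^2}\log\sup\pi\big(\{y:\theta^\top y>r\}\big)=-\frac1{2\sigma_*(\theta)^2},\\
\lim_{q\to\infty}\bigg(\frac1{\EE|N|^q}\,\sup\,\liminf_{T\to\infty}\frac1T\int_0^T\EE|\theta^\top Y_t|^q\D t\bigg)^{1/q}=\sigma_*(\theta).
\end{gather*}
Over linear devices, the same limits hold with $\slin(\theta)$ in place of $\sigma_*(\theta)$.
\end{corollary}

\begin{proof}
The first limit, and the upper bound in the second, follow at once from Theorem~\ref{thm:main}. For the device of part (ii), the long-run $q$-th moment is at least $r^q\pi(\{\theta^\top y>r\})$. Take $r=\sigma_*(\theta)\sqrt q$, and use \eqref{eq:rate} together with $(\EE|N|^q)^{1/q}\sim\sqrt{q/e}$. Under a linear device, $Y_t$ is Gaussian with a convergent covariance, which gives the last claim.
\end{proof}

So if the best linear device makes a distant threshold exceeded with frequency $p$, the supremum over all devices is $p^{\,\slin^2/\sigma_*^2+o(1)}$.

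\section{Results for the applications}\label{sec:res}

Assumption~\ref{ass} is checked in Appendix~\ref{app}.

\subsection{Peak load under a smart meter}\label{ssec:res1}

Here $A=-\kappa$, $\Theta=-\beta$ and $L=\beta-\kappa>0$. For $\theta=1$ we have $\Lambda_1(u)=1-e^{-Lu}$, so Theorem~\ref{thm:arc} gives
\begin{equation}\label{eq:scalar}
\sigma_*^2=\int_0^\infty\big(2e^{-\kappa u}-e^{-\beta u}\big)^2\D u=\frac2\kappa-\frac4{\kappa+\beta}+\frac1{2\beta},
\end{equation}
whereas $\slin=\bar\sigma$ by \eqref{eq:source}. Jensen's inequality applied directly to \eqref{eq:Y} would give the constant $(2-\kappa/\beta)\bar\sigma$, which is strictly larger than $\sigma_*$.

\begin{proposition}\label{prop:scalar}
In the model of Section~\ref{ssec:app1}, for every device and every $T$,
\[
\underline\sigma\sqrt{1-e^{-2\beta T}}\,N\cx Y_T\cx\sigma_*N,\qquad \EE Y_T^2\le\bar\sigma^2 .
\]
The lower bound is the law of $Y_T$ under full information, and $\sigma_*$ cannot be decreased.
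\end{proposition}

\begin{proof}
The claims about $\sigma_*$ are Theorem~\ref{thm:main}. Since $\EE[Z_T|\Ff_s]=e^{-\kappa(T-s)}\widehat Z_s$, equation \eqref{eq:Y} reads
\[
Y_T=e^{-LT}Z_T+\int_0^TLe^{-L(T-s)}\big(Z_T-\EE[Z_T|\Ff_s]\big)\D s .
\]
This is an average of variables whose $L^2$ norms are at most $\|Z_T\|_2\le\bar\sigma$, which proves the variance bound.

For the lower bound, put $\widehat Y_t:=\EE[Y_t|\Ff_t]$. Then $\D Y_t=\big(-\beta Y_t+L(Y_t-\widehat Y_t)\big)\D t+\D W_t$. It suffices to consider smooth convex $g$ with bounded first and second derivatives. The function $u(t,y):=\EE g\big(e^{-\beta(T-t)}y+\int_t^Te^{-\beta(T-s)}\D W_s\big)$ is convex in $y$ and solves $u_t-\beta yu_y+\frac12u_{yy}=0$. Apply It\^o's formula, and note that $Y_t-\widehat Y_t$ is orthogonal to $u_y(t,\widehat Y_t)$. We obtain
\[
\EE g(Y_T)-u(0,0)=L\int_0^T\EE\Big[(Y_t-\widehat Y_t)\big(u_y(t,Y_t)-u_y(t,\widehat Y_t)\big)\Big]\D t\ge0 .\qedhere
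\]
\end{proof}

Thus no device yields a long-run variance outside the interval $[\underline\sigma^2,\bar\sigma^2]$ found by \citet{ABCC}. Their range cannot be enlarged for criteria that depend only on the mean and the variance.

\begin{remark}
\citet{ABCC} suggest letting the gain follow a Markov chain. If the chain is observed and independent of $(W,W')$, this does not produce heavier tails than silence. Given the path of the chain, $Y_T$ is centred Gaussian, with variance at most $\bar\sigma^2$ by Proposition~\ref{prop:scalar}. Hence $Y_T\cx\bar\sigma N$.
\end{remark}

\paragraph{Meters with a hidden correlation.}
The following family shows that the gain also appears at moderate levels. Let $M,M'$ be independent Brownian motions, and let $\mathbb G$ be generated by them and by an independent initial variable. Let $\xi$ be a $[-1,1]$-valued process, progressive with respect to $M'$ and the initial variable, with $\EE\xi_t=\rho\in(0,1)$ for all $t$. Set
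\[
\D W_t:=\xi_t\D M_t+\sqrt{1-\xi_t^2}\,\D M'_t ,
\]
and let $\mathbb F$ be generated by $M$. By L\'evy's theorem, this is a device. Put $k_1(r):=e^{-\kappa r}$ and $k_2(r):=e^{-\kappa r}-e^{-\beta r}$. Since $(\xi,M')$ is independent of $M$, we have $\widehat Z_t=\rho\int_0^tk_1(t-u)\D M_u$. By \eqref{eq:Y}, $Y_T$ is the terminal value of the martingale
\begin{equation}\label{eq:Xi}
\begin{gathered}
\Xi_t:=\int_0^tk_1(T-u)\D W_u-\rho\int_0^tk_2(T-u)\D M_u,\\
\D\langle\Xi\rangle_t=\big(k_1^2-2\rho\xi_tk_1k_2+\rho^2k_2^2\big)(T-t)\,\D t .
\end{gathered}
\end{equation}
Its variance tends to $(1-\rho^2)\bar\sigma^2+\rho^2\underline\sigma^2$, and $\EE(Z_t-\widehat Z_t)^2\to(1-\rho^2)\bar\sigma^2$. Both limits are those of the linear meter with the same $\rho$ in \eqref{eq:source}. By \eqref{eq:JR}, the consumer is indifferent between the two meters.

The simplest case is a meter wired backwards with probability $\varepsilon$: the process $\xi$ is constant, equal to $-1$ with probability $\varepsilon$ and to $1$ otherwise. Given $\xi=-1$, the load is Gaussian with long-run variance $\int_0^\infty(k_1+\rho k_2)^2$, which tends to $\sigma_*^2$ as $\varepsilon\to0$.

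Take the parameters of \citet[Figure 1]{ABCC}, namely $\kappa=0.5$, $\gamma=1$ and $u_0=p_1=100$. Then $\bar\sigma=1$ and $\sigma_*\approx1.96$. With $\varepsilon=0.1$, the reversed meter lowers the variance from $1$ to about $0.38$. Yet it raises the long-run probability of $\{Y_t>4\}$ from about $3.2\times10^{-5}$, the largest value for a linear meter, to about $1.2\times10^{-3}$.

\begin{proposition}
Let $0<b<\infty$, and let $g\in C^3(\RR)$ have a third derivative of polynomial growth. The linear meter $b$ minimises $\limsup_{T}\frac1T\int_0^T\EE g(Y_t)\D t$ among all devices with $\EE Y_t^2\to\sigma_\infty^2(b)$ if and only if $g$ is a polynomial of degree at most two.
\end{proposition}

\begin{proof}
For such a polynomial, all these devices have the same cost. Suppose now that $g''$ is not constant. Let $\rho$ be as in \eqref{eq:source} and $s:=\sigma_\infty(b)$. Let $\D\chi_t=-\kappa\chi_t\D t+\sqrt{2\kappa}\,\D M'_t$, where $\chi_0$ is an independent standard normal variable. Take $\xi_t=\rho+\delta\psi(\chi_t)$, where $\psi$ is bounded and measurable, $\EE\psi(N)=0$ and $|\delta|$ is small. This device has the required variance.

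Write $\Xi^\delta$ for the martingale \eqref{eq:Xi}, and put $u(t,y):=\EE g(y+\Xi^0_T-\Xi^0_t)$. It\^o's formula gives
\[
\EE g(\Xi^\delta_T)-\EE g(\Xi^0_T)=-\delta\rho\int_0^T(k_1k_2)(T-t)\,\EE\big[\psi(\chi_t)u_{yy}(t,\Xi^\delta_t)\big]\D t .
\]
Uniformly in $t$ and $T$, each moment of $\Xi^\delta_t$ is bounded and $\|\Xi^\delta_t-\Xi^0_t\|_2=O(\delta)$. So the expectation in the integrand equals $\EE[\psi(\chi_t)g''(\Xi^0_T)]+O(\delta)$.

As $T\to\infty$, the Gaussian pair $(\chi_{T-r},\Xi^0_T/s)$ tends to a standard pair with correlation $\nu e^{-\kappa r}$, where $\nu:=\bar\sigma\sqrt{1-\rho^2}/s\in(0,1)$. Let $\psi_n$ and $g_n$ be the coefficients of $\psi$ and $g''(s\,\cdot)$ in the orthonormal Hermite basis. By Mehler's formula, the long-run cost is
\[
\EE g(sN)-\delta\rho\sum_{n\ge1}\psi_ng_n\nu^n\int_0^\infty k_1(r)k_2(r)e^{-n\kappa r}\D r+O(\delta^2).
\]
The integrals are positive and $g_n\ne0$ for some $n\ge1$. So the sum is a non-zero continuous linear form in $\psi$ on the centred functions of Gaussian $L^2$. By density it is non-zero for some bounded centred $\psi$. A small $\delta$ of the right sign then gives a cost below $\EE g(sN)$, which is the cost of the linear meter.
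\end{proof}

\subsection{A public signal for several consumers}\label{ssec:res2}

Here $A=-\kappa\Id$ and $L=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_i=\sqrt{\kappa^2+2\gamma_i(p_1+u_0)}-\kappa$ can be any positive number.

\begin{proposition}\label{prop:d}
\begin{itemize}
\item[(i)] In the model of Section~\ref{ssec:app2}, with $\theta=(1,\dots,1)^\top$,
\[
\sup_{\gamma_1,\dots,\gamma_d>0}\frac{\sigma_*(\theta)}{\slin(\theta)}=1+\sqrt d .
\]
\item[(ii)] For $d=2$ and $\theta=(1,0)^\top$, the ratio $\sigma_*(\theta)/\slin(\theta)$ is unbounded over the models with $A=-\kappa\Id$, $\kappa>0$, that satisfy Assumption~\ref{ass}.
\end{itemize}
\end{proposition}

\begin{proof}
Let $A=-\kappa\Id$. For a linear device, the stationary Kalman--Bucy error covariance $P\ge0$ solves $Pb^\top bP=\Id-2\kappa P$. Hence $P\le\Id/(2\kappa)$ and $Pb^\top bP\le\Id$. The estimate $\widehat X$ is orthogonal to the error, and has drift matrix $\Theta$ and limiting volatility $Pb^\top$. Taking $b=0$ for the lower bound, we get
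\begin{equation}\label{eq:lin}
\frac{|\theta|^2}{2\kappa}\le\slin(\theta)^2\le\frac{|\theta|^2}{2\kappa}+\int_0^\infty e^{-2\kappa s}|\eta(s)|^2\D s .
\end{equation}

(i) We have $\eta(s)=(e^{-\lambda_is})_{i\le d}$, so $\Lambda_\theta\le d$. By \eqref{eq:arc} and \eqref{eq:lin}, the ratio is at most $(\sqrt d+d)/\sqrt d$.

Now take $\lambda_i=\lambda^i$ and let $\lambda\to\infty$. The intervals $[\lambda^{-i-1/2},\lambda^{-i+1/2}]$ do not overlap and lie in $[0,\lambda^{-1/2}]$. On the $i$-th of them, the $i$-th coordinate of $\eta$ falls from $e^{-1/\sqrt\lambda}$ to $e^{-\sqrt\lambda}$. So $\Lambda_\theta(u)\to d$ for every $u>0$, and $\sigma_*(\theta)\to(\sqrt d+d)\bar\sigma$. Meanwhile \eqref{eq:lin} gives $\slin(\theta)\to\sqrt d\,\bar\sigma$.

(ii) For any $a,\kappa>0$, the feedback $L=\left(\begin{smallmatrix}1&a\\0&2\end{smallmatrix}\right)$ arises from costs satisfying Assumption~\ref{ass} (see Appendix~\ref{app}). Then $\eta(s)=\big(e^{-s},-a(e^{-s}-e^{-2s})\big)^\top$, whose total length is at least $a/2$. As $\kappa\to0$, \eqref{eq:lin} gives $\sqrt{2\kappa}\,\slin(\theta)\to1$, while \eqref{eq:arc} gives $\sqrt{2\kappa}\,\sigma_*(\theta)\to1+\Lambda_\theta(\infty)\ge1+a/2$.
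\end{proof}

For identical consumers the curve $\eta$ is a segment, and the ratio is below $2$ for every $d$. The growth in $d$ therefore comes from their different reaction speeds. The extremal device first convinces the slowest consumer that his load is very low. Before he can undo his response, it convinces the next one, and so on. Their responses then add up as if they were perfectly correlated.

\section{Conclusion}\label{sec:concl}

For stable dynamics and devices that do not monitor actions, the convex body $K$ gives the exact limit of what information can do to the tails of a linear-quadratic Receiver's state. In the smart-meter model, the linear devices of \citet{ABCC} capture the whole range of variances, but they understate the largest tail scale by a factor that can approach two. A regulator who does not know the device can use $\mathcal N(0,\sigma_*^2)$ to bound every convex cost of the centred load, and no narrower centred Gaussian has this property.

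Our sharpness statements concern the Gaussian constant and the logarithmic tail rate. We do not find the optimal device for a fixed threshold. Devices that react to the Receiver's actions change his best response and are not covered, and neither are unstable dynamics.

\appendix

\section{The standing assumption in the applications}\label{app}

In Section~\ref{ssec:app1}, up to an additive constant in $f$, we have $A=-\kappa$, $B=1$, $c=\kappa\ell$, $F_2=p_1+u_0$, $F_1=p_0-2\ell u_0$, $C_2=1/(2\gamma)$ and $C_1=0$. Assumption~\ref{ass} holds, $G_2=(\beta-\kappa)/(2\gamma)$ and $L=\beta-\kappa$. In Section~\ref{ssec:app2}, all the matrices are diagonal with entries of this form.

For Proposition~\ref{prop:d}(ii), write $L=Q\operatorname{diag}(1,2)Q^{-1}$ with $Q$ real and invertible. Set
\[
B=\Id,\qquad C_2^{-1}=Q\operatorname{diag}(1,2)Q^\top,\qquad G_2=(QQ^\top)^{-1},\qquad F_2=G_2C_2^{-1}G_2+2\kappa G_2 .
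\]
The last three matrices are positive definite, $G_2$ solves the Riccati equation with $A=-\kappa\Id$, and $C_2^{-1}G_2=L$.

\end{document}
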